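# Ideal Belief from Bounded Awareness: Memory and Revision Bounds for Finitely Many Defeasible Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the awareness logic of Burrieza and Yuste-Ginel, an agent bases her beliefs on the arguments she is aware of, and full rationality is established for an ideal agent who is aware of all of them. We measure the distance between the two agents. We assume $n$ defeasible rules, restricted rebuttal, fixed basic beliefs, and rules and arguments that do not mention awareness. First, under grounded semantics, $n$ well-chosen arguments suffice, and may be necessary, for the agent to evaluate every argument she meets as the ideal agent does. Under sceptical stable or preferred semantics, exponentially many may be necessary. Second, a grounded agent who retains at most $n$ arguments can reach such a state along every enumeration of the arguments. Third, when $m$ arguments arrive in random order, the expected number of revisions is $O(n\log m)$ for grounded, $O(n^2\log m)$ for stable and $O(n^3\log m)$ for preferred semantics, although a bad order can force exponentially many. These three bounds are optimal up to constant factors when $n$ is large and $2^n\le m\le 2^{2^{n/13}}$.

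## 1 Introduction

People form beliefs from the few arguments that have occurred to them, whereas theories of rational belief tend to consult all the arguments there are. Epistemic logic knows this mismatch as logical omniscience, and one of its remedies is to give the agent an awareness set [13]. In formal argumentation, Dung's semantics [11] are normally applied to everything that can be built from a knowledge base, as in ASPIC⁺ [16]. The usual proofs of the rationality postulates [6] rely on no argument being missing.

Work on missing arguments falls into two groups. One starts from the full framework and removes redundancy [1, 14, 15]. The other starts from a limited agent and asks what can be guaranteed for her [4, 5, 9, 18]. The agent of Burrieza and Yuste-Ginel [5] computes a grounded extension from the arguments she is aware of, and she can acquire and forget arguments. They prove direct consistency for every awareness set. They obtain the remaining postulates for an *ideal* agent, who uses restricted rebuttal and is aware of every argument.

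This leaves open how the two agents are related. Acceptance is non-monotonic, so a large awareness set need not be a better guide than a small one. Two questions arise.

> **Q1** How many arguments must an agent keep in mind in order to judge as the ideal agent does?
>
> **Q2** How often must she revise her beliefs while her awareness grows?

We answer both in terms of the number $n$ of her defeasible rules. We assume restricted rebuttal, keep her rules and basic beliefs fixed, and exclude rules and arguments about her own awareness. The worst-case answers for sceptical acceptance are as follows.

| | grounded | stable | preferred |
|---|---|---|---|
| Arguments needed to fix all ideal verdicts | $n$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Expected revisions, $m$ arguments in random order | $\Theta(n\log m)$ | $\Theta(n^2\log m)$ | $\Theta(n^3\log m)$ |

In the second row, the upper bounds hold for all $m\ge2$, and the lower bounds for large $n$ and $2^n\le m\le 2^{2^{n/13}}$. The first row shows that ideal grounded judgement needs very little awareness. The second shows that beliefs settle down under all three semantics, however the arguments are chosen, provided that their order is random. It also separates the three semantics without any complexity-theoretic assumption.

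Section 2 recalls the framework. Section 3 answers Q1. Section 4 shows how the required arguments can be found by acquiring and forgetting, and answers Q2. The proof of the revision bounds is in the Appendix.

## 2 An awareness framework for bounded and ideal agents

We recall what we need from [5]. **Arguments** are built from formulas by
$$\alpha::=\langle\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_k\twoheadrightarrow\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_k\Rightarrow\varphi\rangle\qquad(k\ge1).$$
In each case the conclusion $\mathsf{Conc}(\alpha)$ is $\varphi$. The premisses of $\alpha$ are the formulas of its atomic subarguments. A step $\Rightarrow$ uses the defeasible rule with antecedents $\mathsf{Conc}(\alpha_1),\dots,\mathsf{Conc}(\alpha_k)$ and consequent $\varphi$.

A **model** $M=(W,\mathcal B,\mathcal O,\mathcal D,\mathfrak n,\|\cdot\|)$ has a set of worlds $W$, a non-empty set $\mathcal B\subseteq W$, an awareness set $\mathcal O$ of arguments, a set $\mathcal D$ of consistent and non-deductive rules, a partial map $\mathfrak n$ naming rules by atoms, and a valuation. The **basic beliefs** are the formulas true throughout $\mathcal B$. An argument is **well-shaped** if its $\twoheadrightarrow$-steps are classically valid and its $\Rightarrow$-steps use rules of $\mathcal D$. The **pool** $P^M$ consists of the well-shaped arguments whose premisses are basic beliefs.

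Throughout, $\mathcal D$ is finite and no rule or argument contains the operator $\mathsf{aware}$. Hence $P^M$ does not depend on $\mathcal O$, the only component that we allow to change.

Let $\mathsf{vul}(\beta)$ be the set of defeasible rules used in $\beta$. Let $\mathsf{hit}(\alpha)$ be the set of $R\in\mathcal D$ such that $\mathsf{Conc}(\alpha)$ is $\neg\mathfrak n(R)$ or is classically inconsistent with the consequent of $R$. With undercutting and restricted rebuttal as in [5],
$$\alpha\textbf{ defeats }\beta\quad\text{iff}\quad\mathsf{hit}(\alpha)\cap\mathsf{vul}(\beta)\ne\emptyset.\tag{1}$$

Most of our proofs use only (1). So, for $n\ge1$, an **$n$-target framework** is any set $P$ with maps $\mathsf{hit},\mathsf{vul}:P\to\wp(T)$, where $|T|\le n$ and defeat is given by (1). Both maps extend to sets of arguments by union. The **profile** of $\alpha$ is $(\mathsf{hit}(\alpha),\mathsf{vul}(\alpha))$, so there are at most $4^n$ profiles.

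Let $E\subseteq X\subseteq P$. Within $X$, the set $E$ **defends** $\alpha$ if it defeats all defeaters of $\alpha$. It is **admissible** if it is conflict-free and defends its members, **preferred** if it is maximal admissible, and **stable** if it defeats exactly the members of $X\setminus E$. The **grounded** extension is the least fixed point of the defence operator. Every admissible set extends to a preferred one, preferred extensions contain all that they defend, and stable extensions are preferred [11].

For $\sigma\in\{\mathsf{gr},\mathsf{st},\mathsf{pr}\}$, let $\mathsf{Acc}_\sigma(X)$ be the set of members of $X$ that lie in every $\sigma$-extension of $X$. We call these arguments **accepted**. The argument-based belief $\mathsf B(\alpha,\varphi)$ of [5] holds iff $\alpha\in\mathsf{Acc}_{\mathsf{gr}}(\mathcal O\cap P^M)$ and $\mathsf{Conc}(\alpha)=\varphi$. The **ideal agent** accepts $\mathsf{Acc}_\sigma(P^M)$.

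**Interpretation.** Targets are the points at which arguments can be attacked, and they need not be rules. In flat assumption-based argumentation they are the assumptions. If arguments have $q$ linearly ordered ranks, and a rebuttal succeeds only against subarguments of no higher rank, then the $q|\mathcal D|$ pairs of a rule and a rank serve as targets. Under unrestricted rebuttal, the conclusions of all non-strict subarguments must also be counted, and their number is not bounded in terms of $|\mathcal D|$.

We now express the semantics through targets. For $S\subseteq T$, put
$$X[S]=\{\alpha\in X:\mathsf{vul}(\alpha)\subseteq S\},\qquad N_X(S)=T\setminus\mathsf{hit}(X[S]).$$
The set $N_X(S)$ can only shrink when $S$ or $X$ grows. The **trace** of $X$ is the sequence $Z_0=\emptyset$, $Z_{i+1}=N_X(Z_i)$, a version of Van Gelder's alternating fixpoint [21].

A pair $(S,H)$ of disjoint subsets of $T$ is **tenable** in $X$ if

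- (T1) $H\subseteq\mathsf{hit}(X[S])$, and
- (T2) every $\alpha\in X$ that hits a member of $S$ has $\mathsf{vul}(\alpha)\cap H\ne\emptyset$.

Let $\mathcal G(X)$ be the family of all subsets of first components of tenable pairs.

**Lemma 1.** *Let $X$ be a subset of an $n$-target framework.*

1. *The terms of the trace form a chain under inclusion, $Z_{i+2}=Z_i$ for $i\ge n$, and $\mathsf{Acc}_{\mathsf{gr}}(X)=X[Z_{2n}]$.*
2. *The stable extensions are the sets $X[S]$ with $S=N_X(S)$.*
3. *The preferred extensions are the sets $X[S]$ with $S$ maximal in $\mathcal G(X)$.*

*Proof.* (1) We have $Z_0\subseteq Z_2\subseteq Z_1$. Applying $N_X$ repeatedly shows that $Z_{i+2}$ lies between $Z_i$ and $Z_{i+1}$, so the terms form a chain. The symmetric difference of consecutive terms shrinks strictly until $Z_{i+2}=Z_i$. This happens for some $i\le n$ and then persists.

The arguments not defeated by $X[S]$ form $X[N_X(S)]$, so those defended by $X[S]$ form $X[N_X(N_X(S))]$. Thus the sets $X[Z_{2i}]$ arise by iterating the defence operator from the undefeated set $X[\emptyset]$. They stay inside its least fixed point, and $X[Z_{2n}]$ is a fixed point.

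(2) A set $E$ is stable iff $E=X[T\setminus\mathsf{hit}(E)]$. Take $S=T\setminus\mathsf{hit}(E)$.

(3) If $(S,H)$ is tenable, then $X[S]$ defends itself by (T1) and (T2). It is conflict-free by (T2) and disjointness. Conversely, for admissible $E$, let $s(E)$ be the set of targets $t$ such that $E$ defeats every member of $X$ hitting $t$. Then $E\subseteq X[s(E)]$, and $(s(E),\mathsf{hit}(E))$ is tenable. So every preferred extension is contained in, and hence equal to, $X[S]$ for some maximal $S$.

Now let $S$ be maximal, with $(S,H)$ tenable, and let $E\supseteq X[S]$ be admissible. Then $H\subseteq\mathsf{hit}(E)$, so $S\subseteq s(E)$ by (T2). Maximality gives $S=s(E)$, and therefore $E=X[S]$. ∎

In all three cases, then, $\mathsf{Acc}_\sigma(X)=X[\mathsf{Safe}_\sigma(X)]$. Here $\mathsf{Safe}_\sigma(X)$ is $Z_{2n}$, or the intersection of the sets $S$ in item 2 or item 3, an empty intersection being $T$. This set depends only on which profiles occur in $X$.

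Our examples share some notation. Given a finite set $T$, take the rules $R_t=((\top),p_t)$ with names $r_t$, for distinct atoms $p_t,r_t$, and identify $R_t$ with $t$. The **probe** of $t$ is $\gamma_t=\langle\langle\top\rangle\Rightarrow p_t\rangle$. It is vulnerable only at $t$ and hits nothing. The argument
$$S\triangleright t\;:=\;\Big\langle(\gamma_s)_{s\in S},\ \big\langle\textstyle\bigwedge_{s\in S}p_s\to\neg r_t\big\rangle\twoheadrightarrow\neg r_t\Big\rangle$$
has $\mathsf{vul}=S$ and $\mathsf{hit}=\{t\}$. All these arguments lie in the pool of the model $M_T$ whose only world makes every $p_t$ true and every $r_t$ false.

A **block** consists of $k$ pairs $\ell,\bar\ell$ of opposite targets, called literals. A value $z\in\{0,1\}^k$, also read as a binary number, selects a set $[z]$ containing one literal from each pair. The arguments $\{\ell\}\triangleright\bar\ell$ and $\{\bar\ell\}\triangleright\ell$ are the **choice arguments**.

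## 3 Bounded beliefs and ideal beliefs

A set $C\subseteq X$ is a **$\sigma$-core** of $X$ if
$$\mathsf{Acc}_\sigma(Y)=\mathsf{Acc}_\sigma(X)\cap Y\quad\text{whenever }C\subseteq Y\subseteq X.$$
An agent aware of a core of the pool judges as the ideal agent does, whatever else she is aware of. By Lemma 1, one argument per profile is always enough. For grounded semantics, one argument per target is enough.

**Lemma 2.** *Every subset $X$ of an $n$-target framework has a subset $C$ with $|C|\le n$ and the same trace. Whenever $C\subseteq X$ have the same trace, so does every set between them, and $C$ is a grounded core of $X$.*

*Proof.* Let $S_1\subset\dots\subset S_q$ be the distinct terms of the trace of $X$. The *level* of $\alpha\in X[S_q]$ is the least $j$ with $\mathsf{vul}(\alpha)\subseteq S_j$. For each target $t$ hit by $X[S_q]$, choose an argument $\alpha_t\in X[S_q]$ of least level hitting it. Let $C$ consist of these arguments. Then $\mathsf{hit}(C[S_j])=\mathsf{hit}(X[S_j])$ for every $j$, so the traces agree by induction.

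If $C\subseteq Y\subseteq X$, and $C$ and $X$ have trace $(Z_i)$, then
$$Z_{i+1}=N_C(Z_i)\supseteq N_Y(Z_i)\supseteq N_X(Z_i)=Z_{i+1}.\tag{2}$$
Hence $Y$ has the same trace, and Lemma 1 applies. ∎

The arguments of a core might have a great many subarguments. The next theorem shows that this can be avoided as well.

**Theorem 1.** *Under the assumptions of Section 2, let $M$ have $n$ defeasible rules, with $d$ antecedents in total. Then $P^M$ has a grounded core with at most $n$ arguments, and for some such $M$ it has no smaller one. Moreover, $P^M$ has a grounded core that is closed under subarguments and has at most $2n+d+1$ members.*

*Proof.* The first bound is Lemma 2. For sharpness, take $M_T$ with $|T|=n$. All conclusions of pool arguments are true at its world, so there are no rebuttals, and each argument hits at most one target. The ideal agent does not accept $\gamma_t$, because of $\emptyset\triangleright t$. If no member of $C$ hits $t$, however, then $\gamma_t$ is accepted in $C\cup\{\gamma_t\}$. So every core has at least $n$ members.

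For the last claim, start with $C$ and the levels from Lemma 2. Let $\kappa$ be the conjunction of $\top$ and all premisses of $C$. For each $R\in\mathsf{vul}(C)$, consider the subarguments of members of $C$ that end with a defeasible step using $R$. Choose one, $\beta_R$, whose pair (level, height) is lexicographically least. For subarguments $\delta$ of members of $C$, and for $\beta_R=\langle\delta_1,\dots,\delta_k\Rightarrow\varphi\rangle$, define
$$\delta^\circ=\big\langle\langle\kappa\rangle,(\beta_Q^*)_{Q\in\mathsf{vul}(\delta)}\twoheadrightarrow\mathsf{Conc}(\delta)\big\rangle,\qquad\beta_R^*=\langle\delta_1^\circ,\dots,\delta_k^\circ\Rightarrow\varphi\rangle.$$

The recursion terminates: each $Q\in\mathsf{vul}(\delta_i)$ ends a proper subargument of $\beta_R$, so $\beta_Q$ has a smaller pair than $\beta_R$. The new arguments lie in the pool, because $\mathsf{Conc}(\delta)$ follows classically from $\kappa$ and the consequents of the rules in $\mathsf{vul}(\delta)$. By induction along the recursion, $\beta_R^*$ has no higher level than $\beta_R$, and $\delta^\circ$ has no higher level than $\delta$.

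Hence the $\alpha_t^\circ$ can replace the $\alpha_t$ in Lemma 2. Add to them $\langle\kappa\rangle$, the $\beta_R^*$, and the immediate subarguments of the $\beta_R^*$. The result is a core, it is closed under subarguments, and it has at most $n+1+n+d$ members. ∎

Recall that $[\alpha+!]\varphi$ says that $\varphi$ holds after $\alpha$ is added to $\mathcal O$. The next result replaces total awareness in Proposition 1 of [5] by awareness of $n$ arguments. Closure is necessarily relative to what the agent entertains.

**Proposition 1.** *Suppose that $\mathcal O$ includes a grounded core of $P^M$. Then $[\alpha+!]\mathsf B(\alpha,\varphi)$ holds iff $\mathsf B(\alpha,\varphi)$ holds for the ideal agent. The agent's argument-based beliefs are jointly consistent. Subarguments of accepted arguments, and valid deductive continuations of accepted arguments, are accepted as soon as she is aware of them.*

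*Proof.* The first claim follows from the definition of a core. The ideal grounded extension $G$ has the form $P^M[Z]$, so it is closed under subarguments and valid deductive continuations. This gives the last claim.

For consistency we use the usual contraposition argument [6]. Suppose that the conclusions of $G$ are inconsistent. Then there is a minimal set $\Delta\subseteq G$ of arguments with a defeasible last step whose conclusions are inconsistent with the basic beliefs. It is finite, and it is non-empty since $\mathcal B\neq\emptyset$. Take $\beta\in\Delta$. One deductive step leads from $\Delta\setminus\{\beta\}$ and some basic beliefs to $\neg\mathsf{Conc}(\beta)$. The resulting argument lies in $G$ and defeats $\beta$, a contradiction. ∎

For the other two semantics, small cores need not exist. The example adapts the standard encoding of satisfiability [10].

**Theorem 2.** *For $\sigma\in\{\mathsf{st},\mathsf{pr}\}$, every $n$-target framework has a $\sigma$-core with at most $4^n$ members. For each $n\ge4$ there is a model with at most $n$ rules in which every $\sigma$-core of the pool has at least $2^{\lfloor n/2\rfloor-1}$ members.*

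*Proof.* For the upper bound, take one argument per profile. For the lower bound, let $T$ consist of a block of $k=\lfloor n/2\rfloor-1$ pairs and one further pair of opposites $a,b$. Use the rules $R_t$. Let $W=\mathcal B$ consist of all valuations satisfying
$$\chi=\bigwedge_{t\in T}(p_t\to\neg r_{\bar t})\ \wedge\ \Big(\bigwedge_{\ell,\bar\ell\text{ in the block}}(p_\ell\vee p_{\bar\ell})\to\neg r_a\Big).$$
The pool contains all the arguments $\{t\}\triangleright\bar t$ and $[z]\triangleright a$.

The conclusion of a pool argument $\alpha$ is true at every world satisfying the $p_s$ with $s\in\mathsf{vul}(\alpha)$. Some world satisfies all the $p_s$, so there are no rebuttals. If $\alpha$ hits $t$, then the valuation making true only $r_t$ and the $p_s$ with $s\in\mathsf{vul}(\alpha)$ must falsify $\chi$. Thus:

($*$) if $\alpha$ hits $t$, then either $\bar t\in\mathsf{vul}(\alpha)$, or $t=a$ and $[z]\subseteq\mathsf{vul}(\alpha)$ for some $z$.

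An admissible subset of the pool that is vulnerable at $a$ would have to hit a member of every $[z]$, and hence both literals of some pair. By ($*$) it would not be conflict-free. So no admissible set is vulnerable at $a$, and none hits $b$. By ($*$), the argument $\beta=\{b\}\triangleright a$ defeats all its defeaters. It can therefore be added to every admissible set, and the ideal agent accepts it under both semantics.

Let $C$ be a core, and let $Y$ consist of $C$ and all the $\{t\}\triangleright\bar t$. Fix $z$ and put $S=[z]\cup\{a\}$. If no member of $C[S]$ hits $a$, then $S=N_Y(S)$ by ($*$). In that case $Y[S]$ is a stable, and so preferred, extension omitting $\beta$, which is impossible. Hence some member of $C[S]$ hits $a$, and by ($*$) the block literals at which it is vulnerable are exactly $[z]$. Different values of $z$ give different members of $C$. ∎

## 4 Dynamics of awareness

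A core was constructed above by inspecting the whole pool. A bounded agent can find one without doing so, using the acquisition and forgetting actions of [5]. A **frugal agent** starts with at most $n$ arguments and acquires each argument presented to her. Whenever she then holds $n+1$ arguments, she forgets one whose removal leaves her trace unchanged. Lemma 2 guarantees that there is one. She needs no memory beyond her awareness set.

In a sequence of members of $X$, a **round** is a stretch of consecutive terms in which every profile of $X$ occurs.

**Theorem 3.** *Let $X$ be a subset of an $n$-target framework, and let a frugal agent's initial and incoming arguments belong to $X$. After $n+1$ successive rounds, her awareness set is a grounded core of $X$ at all later times. In particular, along every enumeration of $P^M$ her awareness set is a grounded core of $P^M$ from some point on.*

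*Proof.* Let $(Z_i)$ be the trace of $X$, and suppose that her trace agrees with it up to index $i$. This is true for $i=0$. Acquisition preserves the agreement, by the inclusions (2) at indices below $i$. Forgetting preserves her whole trace. So the agreement is permanent.

The next term of her trace is $N_{\mathcal O}(Z_i)\supseteq Z_{i+1}$. Acquisition can only shrink it, and forgetting does not change it. For each $t\notin Z_{i+1}$, the next round brings a member of $X[Z_i]$ hitting $t$. After that round the agreement extends to index $i+1$. Agreement up to index $n+1$ is total agreement by Lemma 1, so Lemma 2 applies.

Finally, $\langle\alpha\twoheadrightarrow\mathsf{Conc}(\alpha)\rangle$ has the same profile as $\alpha$. Each profile of $P^M$ therefore occurs infinitely often in any enumeration, which thus contains infinitely many successive rounds. ∎

We turn to Q2, for an agent who forgets nothing. She starts with an arbitrary set $O_0\subseteq P$ and receives **contributions** $Q_1,\dots,Q_m\subseteq P$ in uniformly random order. Let $O_i$ be her awareness set after $i$ contributions. Step $i$ is a **revision** if it changes her verdict on an argument she already had:
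$$\mathsf{Acc}_\sigma(O_i)\cap O_{i-1}\ne\mathsf{Acc}_\sigma(O_{i-1}).$$
Let $\mathsf{rev}_\sigma(n,m)$ be the supremum of the expected number of revisions, over all $n$-target frameworks, initial sets and lists of $m$ contributions.

**Interpretation.** A contribution may be one argument, an argument with its subarguments, or everything that one interlocutor has to say. Repetitions are allowed. An adversary may choose the contributions, and only their order is random. Independent draws from any fixed distribution are also covered, since shuffling them does not change their law.

**Theorem 4.** *For all $n,m\ge1$,*
$$\mathsf{rev}_{\mathsf{gr}}(n,m)\le n(1+\ln m),\qquad\mathsf{rev}_{\mathsf{st}}(n,m)\le3n^2(1+\ln m),\qquad\mathsf{rev}_{\mathsf{pr}}(n,m)\le50n^3(1+\ln m).$$
*For sufficiently large $n$ and $2^n\le m\le2^{2^{n/13}}$, each bound is attained up to an absolute constant factor. This already happens in models $M_T$ with at most $n$ rules, with contributions consisting of single arguments.*

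The proof is in the Appendix. As an application, present one argument of each profile in random order. Then $m\le4^n$, so the agent reaches the ideal verdicts after $O(n^2)$, $O(n^3)$ or $O(n^4)$ expected revisions, according to the semantics.

The random order is essential. Take the largest permitted $m$ in the lower bound, fix a sequence achieving at least the expectation, and delete its repetitions. The construction in the Appendix leaves at most $2^{n/3}$ arguments. In this order they cause $\Omega(2^{n/13})$ revisions, while in random order they cause $O(n^4)$ on average.

We end with a small example of forgetting. Let $a,b,c$ be the rules of trusting Ann, Bob and Carl. Ann and Bob each call Carl unreliable, and Carl says the same of Ann. The arguments are $\alpha=\{a\}\triangleright c$, $\beta=\{b\}\triangleright c$ and $\delta=\{c\}\triangleright a$. The trace is $\emptyset,\{a,b,c\},\{b\},\{a,b\},\{a,b\},\dots$, so $\alpha$ and $\beta$ are accepted, and Lemma 2 gives the core $\{\beta,\delta\}$. Although $\alpha$ and $\beta$ have the same conclusion, only $\alpha$ may be forgotten. Without $\beta$, nothing settles the dispute between Ann and Carl.

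## 5 Concluding remarks

**Closely related work.** The term *core* comes from Amgoud, Besnard and Vesic [1], whose cores represent every argument up to equivalence. For assumption-based argumentation, the redundancy-free cores of [15] come with an exponential size bound. Lehtonen et al. [14] study when an exponential number of arguments can be avoided by rewriting the knowledge base. Theorem 1 leaves the knowledge base alone and uses linearly many of its own arguments. Strong admissibility [7] also orders defenders by stages, in order to certify grounded acceptance. A core must in addition preserve non-acceptance, in every larger awareness set.

D'Agostino and Modgil [9] obtain rationality under resource bounds through a dialectical notion of acceptability. They also secure non-contamination, which we do not address: our agent inherits the ideal agent's verdicts, including any faults. Our bounds count arguments, and say nothing about the cost of finding or checking them.

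The relation between current justification and ideal warrant goes back to Pollock [18]. The effects of adding a single argument are classified in [8]. We know of no earlier bounds on the number of revisions in random order. The use of small bases in Lemma 2 and Theorem 3 parallels their use in LP-type optimisation [20].

**Future work.** The exact growth of $\mathsf{rev}_\sigma(n,m)$ for $m<2^n$ remains open, as does the best exponent in Theorem 2. It would also be useful to have revision bounds for public announcements and rule learning, which change the pool itself, and for unrestricted rebuttal.

## Appendix (Proof of Theorem 4)

The first two upper bounds use backwards analysis [19]. The third bounds the average sensitivity of a shallow Boolean formula, in the spirit of [3], using the coding lemma of [17]. The lower bounds make many probes change status in many disjoint time intervals. For stable and preferred semantics they use variants of the tribes function [2].

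### Upper bounds for grounded and stable semantics

For $I\subseteq\{1,\dots,m\}$, write $O(I)=O_0\cup\bigcup_{j\in I}Q_j$. If $C\subseteq O(I)$, then $C\not\subseteq O(I\setminus\{j\})$ for at most $|C|$ indices $j\in I$. Given the set $I$ of the first $i$ indices, the last to arrive is uniform in $I$. So a set $C\subseteq O_i$ that depends only on $I$ and has at most $n$ members is already included in $O_{i-1}$, except with probability at most $n/i$.

For grounded semantics, take such a core $C$ of $O_i$ from Lemma 2. If $C\subseteq O_{i-1}$, there is no revision. Summing $n/i$ gives the first bound.

For the other semantics, let $f_t(X)=1$ iff $t\notin\mathsf{Safe}_\sigma(X)$. Every revision changes some $f_t$.

In the stable case, $f_t(O_i)=1$ iff some stable extension $E$ hits $t$. Choose $C\subseteq E$ with $\mathsf{hit}(C)=\mathsf{hit}(E)$ and $|C|\le n$. If $C\subseteq O_{i-1}$, then $E\cap O_{i-1}$ is stable in $O_{i-1}$ and hits $t$. Hence $f_t$ rises at step $i$ with probability at most $n/i$. It falls at most once more than it rises. The expected number of revisions is therefore at most $n(2n(1+\ln m)+1)$.

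### Upper bound for preferred semantics

For a Boolean function $g$ on $\{0,1\}^m$, let $s(g,x)$ count the coordinates whose flip at $x$ changes $g$. Put $s_0(g,x)=(1-g(x))s(g,x)$ and $\mathrm{Inf}(g)=\mathbb E\,s(g,x)$, where $x$ is uniform.

**Lemma 3** (Paturi, Pudlák and Zane [17]). *If $g$ is a disjunction of terms with at most $w$ literals each, then $\mathbb E\,2^{s_0(g,x)/w}\le2$.*

*Proof.* Discard contradictory terms, and assign the variables in random order. If the current variable occurs in a term whose other literals are already true, it is *forced*: set it to falsify the first such term. Otherwise toss a coin.

Fix $x$ with $g(x)=0$. While the assignment agrees with $x$, so do all forced values. Given the order, the output is thus $x$ with probability $2^{F-m}$, where $F$ counts the variables forced along $x$. Each sensitive coordinate carries the only false literal of some term, and it is forced if it comes last in that term. Hence $\mathbb E F\ge s(g,x)/w$. By convexity, $x$ is output with probability at least $2^{s(g,x)/w-m}$. So the zeros of $g$ contribute at most $1$ to the expectation in the lemma. The ones also contribute at most $1$. ∎

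Identify $x\in\{0,1\}^m$ with a set of indices, and regard $f_t(O(x))$ as a function of $x$.

**Lemma 4.** *Under preferred semantics, $\mathrm{Inf}(f_t)\le50n^2$ for every initial set and every list of contributions.*

*Proof.* Let $g_S(x)=1$ iff $S\in\mathcal G(O(x))$. A target lies in all maximal members of a downward closed family iff the family is closed under adding it. By Lemma 1,
$$f_t=\bigvee_{S\subseteq T}(g_S\wedge\neg g_{S\cup\{t\}}).$$

Each $g_S$ is a disjunction of statements that some pair is tenable, and there are at most $3^n$ pairs. Discard those for which $O_0$ violates (T2). For any other pair, (T2) says that $x_j=0$ for all $j$ in a certain set $D$. Condition (T1) is a disjunction of conjunctions of at most $n$ variables. Call the pair *heavy* if $|D|>7n$. Define $g'_S$ and $f'_t$ by omitting the heavy pairs. Then $g'_S$ is a disjunction of terms with at most $w=8n$ literals.

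We first compare $f_t$ with $f'_t$. Counting edges of the cube at their upper ends, $\mathrm{Inf}(f)$ is twice the expected number of sensitive coordinates with $x_j=1$. For $f_t$ this number never exceeds $4^n$, since each such $Q_j$ must be the only source of some profile. If every heavy pair has at least two indices $j\in D$ with $x_j=1$, then $f_t$ and $f'_t$ agree at $x$ and at all its lower neighbours. This condition fails with probability at most $3^n(7n+1)2^{-7n}\le4^{-n}$. Hence $\mathrm{Inf}(f_t)\le\mathrm{Inf}(f'_t)+2$.

Next, $\mathrm{Inf}(f'_t)=2\,\mathbb E[f'_t(x)s(f'_t,x)]$. If $S$ witnesses $f'_t(x)=1$, a sensitive coordinate must change $g'_S$ or $g'_{S\cup\{t\}}$. At most $w$ coordinates change the former, since one of its terms is true. At most $\max_{S'}s_0(g'_{S'},x)$ change the latter. By convexity and Lemma 3,
$$2^{\mathbb E\max_{S'}s_0(g'_{S'},x)/w}\le\sum_{S'}\mathbb E\,2^{s_0(g'_{S'},x)/w}\le2^{n+1}.$$
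Thus $\mathrm{Inf}(f_t)\le2w(n+2)+2\le50n^2$. ∎

Order the contributions by independent uniform labels in $[0,1]$. Conditioning on the label of each contribution in turn, the expected number of changes of $f_t$ is $\int_0^1I_p\,dp$. Here $I_p=\mathbb E\,s(f_t,x)$ when the coordinates are independently $1$ with probability $p$.

For $p\le1/2$, generate $x$ by leaving each coordinate free with probability $2p$, fixing the others to $0$, and filling the free ones uniformly. The restricted function has expected influence $2pI_p$. It arises by deleting contributions, so Lemma 4 gives $I_p\le25n^2/p$. For $p\ge1/2$, fix coordinates to $1$ instead, which adds contributions to $O_0$. This gives $I_p\le25n^2/(1-p)$.

Using $I_p\le m$ within distance $1/(2m)$ of the endpoints, the integral is at most $1+50n^2\ln m$. Summing over $t$ proves the third bound.

### Lower bounds: reduction to arrival times

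Let $n$ be large and $2^n\le m\le2^{2^{n/13}}$. Put $k=\lfloor(n-3)/12\rfloor$. Let $L$ be $1$, $k/2$ or $k^2/3$ for grounded, stable or preferred semantics respectively, and put
$$J=\lfloor L\ln m/24\rfloor,\qquad\tau_j=e^{6j/L}.$$
Then $1\le J<2^k$ and $\tau_J\le m^{1/4}$.

In each case we work in some $M_T$ with $|T|\le12k+3$. We specify $O_0$ and at most $2^{4k}$ *incoming* arguments. These arrive at independent exponential times, with rates in $[1/(2\tau_J),k]$. We shall show that they cause at least $kJ/5$ revisions in expectation.

This suffices. Draw incoming arguments independently, with probabilities proportional to their rates. The order of first appearances has the same law as the order of arrival. Each probability is at least $(2\tau_Jk2^{4k})^{-1}\ge m^{-3/4}$. So the expected number of arguments missing after $m$ draws is at most $2^{4k}e^{-m^{1/4}}\le1$. Only first appearances cause revisions, so the first $m$ draws cause at least
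$$kJ/5-1=\Omega(nL\log m)$$
revisions in expectation. Since shuffling preserves the law of the draws, some fixed list of $m$ arguments achieves this in random order.

In all three constructions, $T$ contains targets $y_1,\dots,y_k$, and $O_0$ contains their probes. Incoming arguments are defined for $1\le i\le k$ and $1\le j\le J$ only. For other indices they count as absent.

### The grounded construction

Add one block, in which bit $h$ selects $\ell_h$ if it is $0$ and $\bar\ell_h$ if it is $1$. Put the arguments $\{\ell_h\}\triangleright\bar\ell_h$ into $O_0$. Write $j$ with $k$ bits as $w10\cdots0$, where $w$ has length $h-1$, and let $[w]$ be the set of literals selected by this prefix. The incoming arguments are
$$\kappa_j=[w]\triangleright\ell_h\ \text{ at rate }e^3/\tau_j,\qquad[j]\triangleright y_i\ \text{ at rate }1/\tau_j.$$

Suppose that the arguments of the first kind that are present are exactly $\kappa_1,\dots,\kappa_j$. We claim that the grounded extension hits every literal outside $[j]$, and defeats every argument hitting a literal in $[j]$.

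Proceed by induction on the position $h$, and let $w$ be the first $h-1$ bits of $j$. Arguments against $\ell_h$ with another prefix are defeated. The one with prefix $w$ is present iff bit $h$ of $j$ is $1$. If present, it is accepted, and it defeats the only argument against $\bar\ell_h$. If absent, $\{\ell_h\}\triangleright\bar\ell_h$ is accepted. This proves the claim. In this situation, therefore, $\gamma_{y_i}$ is accepted iff $[j]\triangleright y_i$ is absent.

The situation holds throughout $[\tau_j,2\tau_j]$, except with probability at most
$$\sum_{r\ge0}\exp(-e^{3+6r})+\sum_{r\ge1}2e^{3-6r}<\tfrac1{10}.$$
Independently, $[j]\triangleright y_i$ arrives in that interval with probability $e^{-1}-e^{-2}$. Each of these $kJ$ arguments thus causes a revision with probability greater than $1/5$.

### The stable construction

Add four blocks, with joint values $z=(i,j,u,u')$, and targets $a,b,b_1,\dots,b_k$. We write $[i,j,u]$ for the literals selected in the indicated blocks, and similarly for other tuples. Put into $O_0$ all choice arguments, all $\{b_h\}\triangleright b$, and all $([i]\cup\{a,b\})\triangleright y_i$. The incoming arguments are
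$$[i,j,u]\triangleright b_h\ \text{ at rate }x^+/\tau_j,\qquad[i,j,u']\triangleright a\ \text{ at rate }x^-/\tau_j,$$
where $x^+$ and $x^-$ are fixed below.

For the current awareness set $X$, the equation $S=N_X(S)$ forces the literals in $S$ to form some $[z]$. For each $z=(i,j,u,u')$ there is exactly one solution:

- $b_h\in S$ iff $[i,j,u]\triangleright b_h$ is absent;
- $a\in S$ iff $[i,j,u']\triangleright a$ is absent;
- $b\in S$ iff no $b_h$ is in $S$;
- $y_{i'}\notin S$ iff $i'=i$ and $a,b\in S$.

Let $U_{iju}$ say that all $k$ arguments $[i,j,u]\triangleright b_h$ are present. Let $D_{iju'}$ say that $[i,j,u']\triangleright a$ is absent. By Lemma 1,
$$\gamma_{y_i}\text{ is not accepted}\quad\text{iff}\quad\text{for some }1\le j\le J:\ (\exists u\ U_{iju})\wedge(\exists u'\ D_{iju'}).\tag{3}$$
When rate multiplied by time equals $x$, the events $U_{iju}$ and $D_{iju'}$ have respective probabilities
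$$\pi^+(x)=(1-e^{-x})^k,\qquad\pi^-(x)=e^{-x}.$$

### The preferred construction

We adapt the encoding of two quantifiers in [12]. Keep the previous targets, and add a fifth block, with values $v$, and a target $c$. Besides the probes, $O_0$ now consists of:

- the choice arguments of all five blocks;
- all $\{b_h\}\triangleright b$;
- $\{a\}\triangleright c$, $\{b\}\triangleright c$ and $\{c\}\triangleright c$;
- $\{c\}\triangleright\ell$ for each literal $\ell$ of the fifth block;
- all $([i]\cup\{c\})\triangleright y_i$.

The incoming arguments are
$$[i,j,u,v]\triangleright a\ \text{ at rate }x^+/\tau_j,\qquad[i,j,u',v]\triangleright b_h\ \text{ at rate }x^-/\tau_j.$$
Say that $v$ *rescues* $z=(i,j,u,u')$ if $[i,j,u,v]\triangleright a$ is absent or all $k$ arguments $[i,j,u',v]\triangleright b_h$ are present.

**Lemma 5.** *Every preferred extension $E$ selects a value $z$ through its choice arguments, and every $z$ is selected by some $E$. Moreover, $E$ hits $c$ iff some $v$ rescues its value $z$.*

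*Proof.* Consider a pair in the first four blocks, or in the fifth if $E$ hits $c$. The extension cannot contain both choice arguments. If it contains neither, it hits neither literal, and by admissibility it is vulnerable at neither. Either choice argument could then be added, against maximality. So $E$ selects some $z$, and also some $v$ if it hits $c$. The choice arguments for any $z$ form an admissible set, so every $z$ is selected.

Suppose that $E$ hits $c$ and selects $(z,v)$. Among the incoming arguments present, $E$ contains exactly those with $\mathsf{vul}\subseteq[z,v]$. It also contains $\{a\}\triangleright c$ or $\{b\}\triangleright c$. In the first case, $[i,j,u,v]\triangleright a$ is absent. In the second, $E$ must hit every $b_h$, so all the $[i,j,u',v]\triangleright b_h$ are present. Thus $v$ rescues $z$.

Conversely, suppose that $v$ rescues $z$ but $E$ does not hit $c$. Let $S$ consist of $[z,v]$ and $y_1,\dots,y_k$, together with:

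- $a$, if $[i,j,u,v]\triangleright a$ is absent;
- each $b_h$ for which $[i,j,u',v]\triangleright b_h$ is absent;
- $b$, if no $b_h$ has been included.

Since $v$ rescues $z$, either $a$ or $b$ is in $S$, so $X[S]$ hits $c$. Inspecting the other targets gives $S=N_X(S)$. Hence $X[S]$ is stable.

As $E$ does not hit $c$, it contains no argument vulnerable at $c$ or at a literal of the fifth block. So it hits only the opposites of $[z]$, and possibly $b$. If it contains $\{b_h\}\triangleright b$, then $[i,j,u',v]\triangleright b_h$ is absent, because $E$ could not defeat it. In that case $b\notin S$. Thus $E$ defeats no member of $X[S]$. Since $E$ is admissible, $X[S]$ defeats no member of $E$, and stability gives $E\subseteq X[S]$. The inclusion is proper because $X[S]$ hits $c$. This contradicts maximality. ∎

The probe $\gamma_{y_i}$ is missing from $E$ iff $E$ selects $i$ and does not hit $c$. So (3) holds again, with new events. Now $U_{iju}$ says that $[i,j,u,v]\triangleright a$ is present for every $v$. The event $D_{iju'}$ says that, for every $v$, some $[i,j,u',v]\triangleright b_h$ is absent. Their probabilities are
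$$\pi^+(x)=(1-e^{-x})^{2^k},\qquad\pi^-(x)=\big(1-(1-e^{-x})^k\big)^{2^k}.$$

### Counting the changes

In both constructions, define $x^+$ and $x^-$ by $\pi^+(x^+)=\pi^-(x^-)=2^{-k}$.

**Lemma 6.** *For large $k$, both $x^+$ and $x^-$ lie in $[1/2,k]$. For $0<\theta\le1$, both $\pi^+(\theta x^+)$ and $\pi^-(x^-/\theta)$ are at most $2^{-k}\theta^L$.*

*Proof.* Put $\eta^\pm(x)=|x(\ln\pi^\pm)'(x)|$. By integration, the inequalities follow once $\eta^+\ge L$ on $(0,x^+]$ and $\eta^-\ge L$ on $[x^-,\infty)$.

In the stable case, $x^+=\ln2$ and $x^-=k\ln2$. The function $\eta^+(x)=kx/(e^x-1)$ decreases, and $\eta^-(x)=x$ increases. Both equal $k\ln2\ge L$ at their thresholds.

In the preferred case, put $\varepsilon=2^{-k}k\ln2$ and $q=1-e^{-\varepsilon}$. For large $k$,
$$2^{-k}\le q\le\varepsilon\le q/(1-q).$$
We have $e^{-x^+}=q$, so $k/2\le x^+\le k$. The function $\eta^+(x)=2^kx/(e^x-1)$ decreases, and
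$$\eta^+(x^+)=2^kx^+\frac q{1-q}\ge\frac{k^2\ln2}2\ge L.$$

Finally, write $p=1-e^{-x}$. The function
$$\eta^-(x)=\frac{2^kkx\,p^{k-1}(1-p)}{1-p^k}=\frac{2^kkx}{\sum_{h=0}^{k-1}p^{-h}}$$
increases. At $x^-$ we have $p^k=q$, so $1/2\le p\le2/3$ and $\ln2\le x^-\le\ln3$. Therefore
$$\eta^-(x^-)=2^kk\,\frac q{1-q}\cdot\frac{x^-}{e^{x^-}-1}\ge k^2\ln2\cdot\frac{\ln3}2\ge L.\qquad∎$$

Fix $i$. The events $U_{iju}$ and $D_{iju'}$ concern disjoint sets of incoming arguments, so they are independent. At time $\tau_j$, the $j$-th disjunct of (3) holds with probability
$$\big(1-(1-2^{-k})^{2^k}\big)^2\ge(1-1/e)^2>\tfrac13.$$
At any time $\tau$, Lemma 6 and a union bound show that this disjunct has probability at most $\min(\tau/\tau_j,\tau_j/\tau)^L$. Hence, at time $\tau_je^{3/L}$, the whole disjunction has probability at most
$$2\sum_{r\ge0}e^{-3-6r}<\tfrac1{10}.$$

So $\gamma_{y_i}$ changes status during $[\tau_j,\tau_je^{3/L}]$ with probability greater than $1/3-1/10>1/5$. These $J$ intervals are disjoint. By (3), an incoming argument with first index $i$ affects no probe other than $\gamma_{y_i}$, so changes of different probes are different revisions. The expected number of revisions is thus at least $kJ/5$, which completes the proof of Theorem 4. ∎
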